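\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newmdtheoremenv{theo}{Theorem}[section]
\newmdtheoremenv{coro}[theo]{Corollary}
\newmdtheoremenv{lem}[theo]{Lemma}
\newmdtheoremenv{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\left\lceil #1\right\rceil_2}

\begin{document}

\title{\bf Optimal Layer-wise and Dimension-wise Stationarity\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL), convergence is usually measured by the Euclidean norm of the gradient. Such a bound grows polynomially with the size of the model, and it does not say how the error is distributed over the layers. We propose Fed-SIFT, a layer-wise adaptive method that controls this distribution. Consider $n$ clients, $R$ rounds, $T\ge\log(eh)$ gradients per client and round, and $h$ layers with noise variance $\sigma^2$ each. For an $L$-smooth loss with initial gap $\Delta$, the $k$ largest squared layer gradients at the returned model sum to
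\[
\mathcal O\Big(\frac{L\Delta}{R}+\sigma\sqrt{\frac{k\log(eh/k)\,L\Delta}{nTR}}\Big)
\]
in expectation, for all $k$ simultaneously. Gradients and data heterogeneity may be unbounded, and the layers may be single coordinates. We prove a matching lower bound for every $k$, logarithm included, against all randomized algorithms. The case $k=h$ is the best known Euclidean rate. In the $\ell_4$ norm, the dependence of the sample complexity on the dimension $p$ drops from $p$ to $\log^2p$. These results strengthen the guarantee stated for Fed-LAMB by \citet{karimi}, which we show does not hold for Fed-LAMB itself.
\end{abstract}

\section{Introduction}

Federated Learning (FL) lets many data holders train one model while their data stay in place \citep{mcmahan}. A server coordinates $n$ clients in order to solve
\begin{equation}\label{eq:opt}
\min_{\theta\in\R^p} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),
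\end{equation}
where $f_i$ is the nonconvex loss of client $i$. Training lasts $R$ communication rounds, and in each round every client computes at most $T$ stochastic gradients. The losses $f_i$ may be very different from each other.

The parameters of a deep network are organized in $h$ layers, which need not train at the same speed. This motivated LAMB \citep{you}, which normalizes the update of each layer, and its federated version Fed-LAMB \citep{karimi}. Assuming bounded gradients and heterogeneity at most $G$, the main theorem of \citet{karimi} leads to the stated rate
\begin{equation}\label{eq:old}
\frac1R\sum_{r=1}^R\E\|\nabla f(\bar\theta_r)\|^2
=\mathcal O\Big(\frac{\sqrt p}{\sqrt{nhR}}+\frac{\sqrt h\,\sigma^2}{\sqrt{nR}}+\frac{G^2(T-1)^2p}{Rh}\Big).
\end{equation}
Later methods attain the optimal Euclidean rate without either assumption \citep{cheng}. However, a Euclidean bound allows the error caused by the noise of all $h$ layers to sit in one layer. This does happen for SGD with any fixed layer-wise learning rates (Proposition~\ref{prop:fixed}).

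We therefore ask how small the gradient can be made on \emph{every group of layers at once}. \textbf{The contributions} of this paper are the following.
\begin{itemize}
\item We design Fed-SIFT, in which the server tests which layers are worth training and the clients run local steps on those layers. Its output satisfies a separate bound for each of the $2^h-1$ groups of layers (Theorem~\ref{th:main}). For the whole network this is the optimal Euclidean rate. For the worst layer, the factor $\sqrt h$ of that rate becomes $\sqrt{\log(eh)}$.
\item We prove that the factor $\sqrt{k\log(eh/k)}$ obtained for the $k$ worst layers is optimal, even for an algorithm designed for one value of $k$ (Theorem~\ref{th:lower}). This determines the minimax rate of $\ell_q$ stationarity for all $q\in[2,\infty]$ except $q=4$, where a factor $\sqrt{\log(eh)}$ remains.
\item We show that a change of algorithm is necessary, because Fed-LAMB can stall under the assumptions of \eqref{eq:old} (Proposition~\ref{prop:lamb}).
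\end{itemize}

\section{Background and Related Work}

\noindent\textbf{Adaptive gradient methods.} Dimension-wise learning rates are often analyzed under coordinate-wise variance bounds. \citet{jiang} and \citet{tao} give upper and lower bounds for the $\ell_1$ norm of the gradient in this setting. \citet{zhuang} learn one step size per coordinate and bound the expected squared gradient of each fixed coordinate. Their bound requires bounded gradients and contains a regret term summed over all coordinates. The work closest to ours is \citet{xie}, who reach $\|\nabla f\|_\infty\le\epsilon$ on one machine with $\mathcal O(\epsilon^{-4}\log p)$ samples under sub-Gaussian noise.

\vspace{0.1in}\noindent\textbf{Layer-wise adaptivity.} LAMB moves layer $\ell$ by a distance $\alpha\phi(\|\theta^\ell\|)$ along the Adam direction, for a scaling function $\phi$. Fed-LAMB applies this rule on each client and averages the models. Averaging locally rescaled updates is known to cause bias: see \citet{chen} for AMSGrad and \citet{takezawa} for Muon. Corrected methods with normalized or clipped local steps are analyzed by \citet{takezawa} and \citet{pan}.

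\vspace{0.1in}\noindent\textbf{Federated learning.} SCAFFOLD \citep{scaffold} removes client drift with control variates and separate local and global step sizes, and our local phase uses both devices. With momentum, \citet{cheng} obtain the rate $L\Delta/R+\sigma_{\rm tot}\sqrt{L\Delta/(nTR)}$ under arbitrary heterogeneity, where $\sigma_{\rm tot}^2$ is the total variance. Euclidean lower bounds rest on chain functions \citep{carmon}, randomly masked gradients \citep{arjevani}, and chains split between clients \citep{as15,patel}. We use all three ideas.

\section{Layer-wise Selective Federated Learning}

\noindent\textbf{Notations.} We write $\theta=(\theta^1,\dots,\theta^h)$ and let $\nabla_\ell f$ be the gradient with respect to $\theta^\ell$. Any partition of the coordinates may serve as the ``layers''. In particular, $h=p$ gives the dimension-wise case. Layer $\ell$ has a smoothness constant $L_\ell>0$ and a variance bound $\sigma_\ell^2>0$. For a nonempty set $S\subseteq[h]$, let
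\[
x_S(\theta)=\sum_{\ell\in S}\frac{\|\nabla_\ell f(\theta)\|^2}{L_\ell},\qquad
v_S=\sum_{\ell\in S}\frac{\sigma_\ell^2}{L_\ell},\qquad V=v_{[h]},\qquad
\lambda_S=\log\frac{eV}{v_S}.
\]
Logarithms are natural, and $\up{u}$ is the least power of two that is at least $u$. The letters $c,C$ denote positive universal constants.

\vspace{0.1in}
A gradient concentrated on few layers can be detected with a small batch. A gradient spread over many layers needs a large batch, and must yield more descent to justify that cost. Fed-SIFT therefore fixes a target decrease $\eps$ per sample and doubles the batch size until it finds a set of layers that meets the target. Define
\begin{equation}\label{eq:bS}
m_S=\up{\max\{4,\log(V/v_S)\}},\qquad
b_S=\up{\max\Big\{T,\ m_S,\ \sqrt{\frac{4000\,m_Sv_S}{n\eps}}\Big\}},
\end{equation}
and $b_0=\up{\max\{T,4\}}$, so that $b_S\ge b_0$. Algorithm~\ref{alg} alternates between two operations.

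\vspace{0.1in}\noindent\textbf{Test of size $b$.} Each client draws $b$ stochastic gradients at $\theta$. For a power of two $m\in[4,b]$, the draws are cut into $m$ consecutive groups of equal size, and each group is averaged over its draws and over the clients. For each layer, $\hat g^\ell_m$ is the group mean around which the smallest ball contains more than half of the $m$ group means. Put $\hat x_S=\sum_{\ell\in S}\|\hat g^\ell_{m_S}\|^2/L_\ell$. The set $S$ is \emph{flagged} if
\begin{equation}\label{eq:flag}
b_S\le b\qquad\text{and}\qquad \sqrt{\hat x_S}>\sqrt{\eps b_S}\,\big(8-6\sqrt{b_S/b}\big).
\end{equation}

\noindent\textbf{Local phase of size $b$ on $S$.} Client $i$ sends the mean $c_i$ of $b$ new stochastic gradients at $\theta$ and receives $\bar c=\frac1n\sum_ic_i$. Starting at $\theta_i^0=\theta$, it runs for $t=1,\dots,b$
\begin{equation}\label{eq:local}
\theta_i^{\ell,t}=\theta_i^{\ell,t-1}-\frac{(g_i^t-c_i+\bar c)^\ell}{4L_\ell\,b\sqrt n},\qquad \ell\in S,
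\end{equation}
where $g_i^t$ is a new stochastic gradient at $\theta_i^{t-1}$. The other layers are frozen. The server then forms $\theta^+=\theta+n^{-1/2}\sum_i(\theta_i^b-\theta)$.

\begin{algorithm}[t]
\caption{Fed-SIFT (Selecting Informative layers For Training)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: initial model $\theta_0$; gap bound $\Delta$; constants $(L_\ell,\sigma_\ell)_{\ell\le h}$; budget $R,T$.
\For{attempt $a=1,2,\dots$}
\State $Q\gets2^{-a}TR/6$,\quad $\eps\gets1000\Delta/Q$,\quad $\theta\gets\theta_0$,\quad $b\gets b_0$,\quad $\mathrm{used}\gets0$
\State \textbf{if} $Q<4b_0$ \textbf{then return} $\theta_0$
\While{$\mathrm{used}+b\le Q$}
\State Run a test of size $b$ at $\theta$, and set $\mathrm{used}\gets\mathrm{used}+b$
\If{some set is flagged}
\State Run a local phase of size $b$ on any flagged set; $\theta\gets\theta^+$,\quad $b\gets b_0$
\ElsIf{$2b>Q/4$}
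\State \textbf{return} $\theta$
\Else
\State $b\gets2b$
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

Several ingredients are classical. The estimator is the median of means \citep{ny,hsu}. Choosing blocks by the size of their gradient is the Gauss--Southwell idea \citep{nutini}, batch-size tests appear in \citet{byrd}, and thresholds of order $k\log(h/k)$ come from sparse estimation \citep{abramovich}.

The new element is the rule \eqref{eq:flag}. Each set is tested again at every larger batch size, against a rising threshold. If two consecutive tests are accurate, a set that passed the first also passes the second. An inaccurate test then wastes only a constant multiple of its own cost. This avoids any union bound over rounds or batch sizes, which would add logarithmic factors to the rate.

\vspace{0.1in}\noindent\textbf{Data Heterogeneity:} Fed-SIFT applies nonlinear operations only to averages over all clients, so their losses need not be similar. Fed-LAMB normalizes before averaging, with the following consequence.

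\begin{prop}\label{prop:lamb}
There is a problem satisfying Assumptions 4.1--4.4 of \citet{karimi} on which Fed-LAMB and Mime-LAMB, with full participation, $\phi\equiv1$ and no weight decay, have $\|\nabla f(\bar\theta_r)\|=1$ in every round. This holds for all learning rates, momentum parameters and $T$. Hence Theorem 4.5 of that paper and the rate \eqref{eq:old} fail as stated.
\end{prop}

\section{Theoretical Analysis}

Table~\ref{tab:not} collects the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{rcl}
\toprule
$n,R,T$ & $:=$ & clients, rounds, and gradients per client and round\\
$N$ & $:=$ & $nTR$, the total gradient budget\\
$x_S,\ v_S$ & $:=$ & weighted squared gradient and weighted variance of the set $S$\\
$X_k(\theta)$ & $:=$ & $\max_{|S|=k}\sum_{\ell\in S}\|\nabla_\ell f(\theta)\|^2$, the error of the $k$ worst layers\\
$\|g\|_{2,q}$ & $:=$ & the $\ell_q$ norm of $(\|g^1\|,\dots,\|g^h\|)$\\
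\bottomrule
\end{tabular}
\caption{Symbols used in the analysis.}\label{tab:not}
\end{table}

\begin{assumption}[Smoothness]\label{as:smooth}
We have $f(\theta_0)-f_*\le\Delta$, where $f_*=\inf f$ and $\Delta>0$. For all $i,\theta,\vartheta$,
\[
\sum_{\ell=1}^h\frac{\|\nabla_\ell f_i(\theta)-\nabla_\ell f_i(\vartheta)\|^2}{L_\ell}\le\sum_{\ell=1}^hL_\ell\|\theta^\ell-\vartheta^\ell\|^2.
\]
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
Every query uses a new independent sample. A query of client $i$ at $\theta$ returns $g$ with $\E g=\nabla f_i(\theta)$ and $\E\|g^\ell-\nabla_\ell f_i(\theta)\|^2\le\sigma_\ell^2$ for all $\ell$.
\end{assumption}

Assumption~\ref{as:smooth} holds with $L_\ell=L$ for any $L$-smooth losses. It also follows from the layer-wise condition of \citet{karimi}, by squaring that condition, dividing by $L_\ell$ and summing. It is preserved when the $L_\ell$ are increased or the layers are subdivided. Their coordinate-wise variance bound gives Assumption~\ref{as:var} for every partition. The noise of different layers may be arbitrarily dependent.

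\begin{theo}\label{th:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:var}, for all $n,T,R,h\ge1$, Algorithm~\ref{alg} returns within $R$ rounds a model $\hat\theta$ such that
\[
\E\Big[\max_{\emptyset\ne S\subseteq[h]}\frac{x_S(\hat\theta)}{\mathcal E_S}\Big]\le C,
\qquad\text{where}\quad
\mathcal E_S=\frac\Delta R\Big(1+\frac{\lambda_S}T\Big)+\sqrt{\frac{\Delta\,v_S\lambda_S}{nTR}}.
\]
\end{theo}

The maximum is inside the expectation, so $S$ may be chosen after seeing the output. The layers outside $S$ affect its bound only through the logarithm $\lambda_S$. With equal constants the statement simplifies.

\begin{coro}\label{cor}
Let $L_\ell=L$ and $\sigma_\ell=\sigma$ for all $\ell$. There is a random variable $Y$ with $\E Y\le C$ such that, for all $k\in[h]$,
\begin{equation}\label{eq:topk}
X_k(\hat\theta)\le Y\bigg[\frac{L\Delta}R\Big(1+\frac{\log(eh/k)}T\Big)+\sigma\sqrt{\frac{k\log(eh/k)\,L\Delta}{nTR}}\bigg].
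\end{equation}
If $T\ge\log(eh)$, the same output satisfies, with $C_q$ depending only on $q$,
\begin{equation}\label{eq:lq}
\E\|\nabla f(\hat\theta)\|_{2,q}^2\le C_q\bigg[\frac{L\Delta}R+\kappa_q\,\sigma\sqrt{\frac{L\Delta}{nTR}}\bigg],\qquad
\kappa_q=\begin{cases}h^{2/q-1/2},&2\le q<4,\\ \log(eh),&q=4,\\ \sqrt{\log(eh)},&4<q\le\infty.\end{cases}
\end{equation}
\end{coro}

We now compare these bounds with earlier ones.

\vspace{0.1in}\noindent\textbf{Fed-LAMB bound in \citet{karimi}:} Take single coordinates as layers, $L=\max_\ell L_\ell$ and $k=p$. For every $T\ge1$, \eqref{eq:topk} gives
\[
\E\|\nabla f(\hat\theta)\|^2\le C\Big(\frac{L\Delta}R+\sigma\sqrt{\frac{pL\Delta}{nTR}}\Big).
\]
Unlike \eqref{eq:old}, this involves neither $G$ nor a gradient bound, and it has linear speedup in $T$ as well as in $n$. The same model also satisfies \eqref{eq:topk} for every $k<p$.

\vspace{0.1in}\noindent\textbf{Euclidean bound in \citet{cheng}:} Their rate equals our case $k=h$, which cannot be improved. For smaller $k$ it still carries the factor $\sqrt h$. The guarantees of \citet{takezawa} and \citet{pan} allow other norms, but they also depend on the total variance $h\sigma^2$. For the worst layer, \eqref{eq:topk} lowers the leading term of the sample complexity by a factor $h/\log(eh)$.

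\vspace{0.1in}\noindent\textbf{Maximum-norm bound in \citet{xie}:} Their minibatch rate corresponds to $k=1$ with $h=p$, and we obtain it under finite variance. It yields the factor $k\sqrt{\log(eh)}$ for $X_k$. (Their variance-reduced rate needs smooth sample losses, which we do not assume.) For $k\asymp\sqrt{h/\log h}$, our bound is smaller than both earlier ones by a factor of order $(h/\log h)^{1/4}$; see Table~\ref{tab:comp}. The gain is largest in the $\ell_4$ norm. To guarantee $\|\nabla f\|_4\le\epsilon$, both earlier bounds need at least order $p\,L\Delta\sigma^2\epsilon^{-4}$ samples, whereas the leading term given by \eqref{eq:lq} is $\log^2(ep)\,L\Delta\sigma^2\epsilon^{-4}$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Noise & $X_k$ & $\|\nabla f\|_{2,4}^2$\\
\midrule
Implied by \citet{cheng} & finite variance & $\sqrt h$ & $\sqrt h$\\
Implied by \citet{xie} & sub-Gaussian & $k\sqrt{\log(eh)}$ & $\sqrt{h\log(eh)}$\\
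Corollary~\ref{cor} & finite variance & $\sqrt{k\log(eh/k)}$ & $\log(eh)$\\
Lower bound, Theorem~\ref{th:lower} & finite variance & $\sqrt{k\log(eh/k)}$ & $\sqrt{\log(eh)}$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\sigma\sqrt{L\Delta/N}$, up to constants.}\label{tab:comp}
\end{table}

\noindent\textbf{Practical Considerations:} Fed-SIFT uses full participation and upper bounds on $\Delta$, $L_\ell$ and $\sigma_\ell$. Its numerical constants are not optimized, and we make no empirical claims. The groups in a test are nested, so each client sends at most $\max_Sm_S$ vectors. When the ratios $\sigma_\ell^2/L_\ell$ are equal, this number is $\mathcal O(\log(eh))$. In that case $m_S$ and $b_S$ depend only on $|S|$, and the server finds a flagged set by sorting.

\vspace{0.1in}\noindent\textbf{Extension: smoothness in one layer at a time.} The proof uses Assumption~\ref{as:smooth} only for $\theta-\vartheta$ supported on a tested set $S$, with both sums restricted to $S$. Suppose that each $f_i$ is merely $L_\ell$-smooth in $\theta^\ell$ when the other layers are fixed. If only singletons are tested, Theorem~\ref{th:main} then holds with the maximum taken over singletons.

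\section{Lower Bounds}

We allow any randomized algorithm. A client's query may depend on a shared random seed, on all answers from earlier rounds, and on its own answers in the current round. The output may depend on the seed and on all answers.

\begin{theo}\label{th:lower}
Let $n\ge2$, $k\in[h]$ and $L,\sigma,\Delta>0$. Suppose that either the smallest layer width or the ratio $h/k$ exceeds a fixed polynomial in $N$ and $L\Delta/\sigma^2$. For every algorithm there is a problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:var}, with $L_\ell=L$ and $\sigma_\ell=\sigma$, on which with probability at least $1/2$
\[
X_k(\hat\theta)\ge c\,\min\bigg\{L\Delta,\ \frac{L\Delta}R+\sigma\sqrt{\frac{k\log(eh/k)\,L\Delta}{nTR}}\bigg\}.
\]
\end{theo}

The first size condition covers wide networks of any fixed depth, and the second covers the dimension-wise case. The cap $L\Delta$ is unavoidable, since $\|\nabla f(\theta_0)\|^2\le2L\Delta$. Below this cap, \eqref{eq:topk} is optimal up to a constant whenever $T\ge\log(eh/k)$. Moreover,
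\[
\|\nabla f\|_{2,q}^2\ge\max\{X_1,\ h^{2/q-1}X_h\}.
\]
Applying the theorem with $k=1$ and $k=h$ shows that, for wide layers and $N\ge h\sigma^2/(L\Delta)$, the rate \eqref{eq:lq} is optimal for every $q\ne4$.

To our knowledge, the logarithm in Theorem~\ref{th:lower} is new. It comes from a chain in which every stage has two parts. The algorithm must first locate one layer among many under Gaussian noise. Only then can it learn a key to the next stage. The keys prevent it from searching several stages in parallel.

Finally, tuning fixed learning rates cannot replace the adaptive choice of layers.

\begin{prop}\label{prop:fixed}
Let $h,R\ge2$, $L_\ell=1$ and $\sigma_\ell=\sigma$. Consider the updates $\theta_{r+1}^\ell=\theta_r^\ell-\eta_\ell\bar g_r^\ell$, where $\bar g_r$ averages $nT$ stochastic gradients at $\theta_r$. For any constants $\eta_\ell>0$ there is a problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:var} with
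\[
\frac1R\sum_{r=0}^{R-1}\E X_1(\theta_r)\ge c\min\big\{\Delta,\ \sigma\sqrt{h\Delta/N}\big\}.
\]
\end{prop}

\section{Conclusion}

One federated run can be minimax optimal for the $k$ worst layers or coordinates, for all $k$ at once, under smoothness and finite variance alone. The cost of the model size is polynomial in $\ell_q$ norms with $q<4$ and at most polylogarithmic from $q=4$ on. Two questions remain open: the exact power of the logarithm at $q=4$, and whether the term $\Delta\lambda_S/(TR)$ is needed when $T<\lambda_S$.

\clearpage
\appendix

\section{Theoretical Analysis}

The change of variables $\theta^\ell\mapsto\sqrt{L_\ell}\,\theta^\ell$ turns $L_\ell$ into $1$ and $\sigma_\ell^2$ into $\sigma_\ell^2/L_\ell$. It leaves $x_S$, $v_S$ and Algorithm~\ref{alg} unchanged. We therefore assume $L_\ell=1$ up to the end of the proof of Theorem~\ref{th:main}. Then $f$ is $1$-smooth, and a unit gradient step on $S$ shows that
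\begin{equation}\label{eq:trivial}
x_S(\theta)\le2\big(f(\theta)-f_*\big).
\end{equation}
We will also use the following consequence of \eqref{eq:bS}:
\begin{equation}\label{eq:key}
4000\,m_Sv_S/n\le\eps b_S^2 .
\end{equation}

\subsection{Intermediary Lemmas}

Both lemmas hold conditionally on everything that precedes the operation.

\begin{lem}\label{lem:test}
For each test of size $b$ there is a random variable $Z\ge0$ with $\E Z\le1/50$ such that, for all $S$ with $b_S\le b$,
\[
\big|\sqrt{\hat x_S}-\sqrt{x_S(\theta)}\big|\le\sqrt{\frac{1+Z}2}\,\sqrt{\eps b_S}\,\sqrt{\frac{b_S}b}.
\]
\end{lem}

\begin{proof}
Fix $\ell$ and $m$. The $m$ group means are independent estimates of $\nabla_\ell f(\theta)$, with mean squared error at most $s^2=m\sigma_\ell^2/(nb)$. Suppose that more than half of them have error at most $r$. A ball of radius $2r$ around one of these contains them all, so the selected ball has radius at most $2r$. It contains one of these accurate means, and hence $\hat g_m^\ell$ has error at most $3r$.

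Let $Y_{m,\ell}=\|\hat g_m^\ell-\nabla_\ell f(\theta)\|^2/(36e^4s^2)$, and take $r^2=4e^4ys^2$ with $y\ge1$. If $Y_{m,\ell}>y$, then at least $m/2$ group means have error above $r$. Markov's inequality and a union bound over subsets give
\[
\P(Y_{m,\ell}>y)\le2^m(4e^4y)^{-m/2}=e^{-2m}y^{-m/2}.
\]
Since $m\ge4$, integration over $y\ge1$ yields $\E(Y_{m,\ell}-1)_+\le e^{-2m}$. Define
\[
Z=\sum_{m\in\{4,8,16,\dots,b\}}e^m\sum_{\ell=1}^h\frac{\sigma_\ell^2}V\,(Y_{m,\ell}-1)_+ .
\]
Then $\E Z\le e^{-4}+e^{-8}+\dots\le1/50$. For $m=m_S$ we have $Ve^{-m}\le v_S$, so
\[
\sum_{\ell\in S}\|\hat g_m^\ell-\nabla_\ell f(\theta)\|^2
=\frac{36e^4m}{nb}\sum_{\ell\in S}\sigma_\ell^2Y_{m,\ell}
\le\frac{36e^4m}{nb}\big(v_S+Ve^{-m}Z\big)
\le\frac{1+Z}2\cdot\frac{\eps b_S^2}b .
\]
The last step uses $72e^4\le4000$ and \eqref{eq:key}. The claim follows from the triangle inequality.
\end{proof}

\begin{lem}\label{lem:descent}
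A local phase of size $b\ge b_S$ on $S$ satisfies
\[
\E f(\theta^+)\le f(\theta)-\frac1{16}\Big(x_S(\theta)-\frac{\eps b}{1000}\Big).
\]
\end{lem}

\begin{proof}
In this proof all gradients are restricted to the layers in $S$, and $|W|=(\E\|W\|^2)^{1/2}$. Let $u=\sqrt{x_S(\theta)}$, $s^2=v_S/(nb)$ and $\delta=\max_{i,t}|\theta_i^t-\theta|$, which is finite by induction on $t$. Write
\[
g_i^t=\nabla f_i(\theta)+e_i^t+\xi_i^t,\qquad e_i^t=\nabla f_i(\theta_i^{t-1})-\nabla f_i(\theta),\qquad c_i=\nabla f_i(\theta)+\zeta_i .
\]
Then $|e_i^t|\le\delta$, and the $\xi_i^t$ are martingale differences with $|\xi_i^t|^2\le v_S$. The $\zeta_i$ are independent and centered with $|\zeta_i|^2\le ns^2$. Their mean $\bar\zeta$ therefore satisfies $|\bar\zeta-\zeta_i|^2\le(1-1/n)ns^2$.

The direction in \eqref{eq:local} is $\nabla f(\theta)+e_i^t+\xi_i^t+\bar\zeta-\zeta_i$. Summing at most $b$ steps and using Minkowski's inequality, we get
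\[
\delta\le\frac{u+\delta+2\sqrt n\,s}{4\sqrt n}\le\frac{u+\delta+2s}4,\qquad\text{so}\qquad\delta\le\frac{u+2s}3 .
\]
The control variates cancel in the server update. Thus $\theta^+-\theta=-\frac14(\nabla f(\theta)+\bar e+\bar\xi)$, where the bars denote averages over $i$ and $t$. Here $|\bar e|\le\delta$, $\E\bar\xi=0$ and $|\bar\xi|\le s$. By smoothness,
\[
\E f(\theta^+)-f(\theta)\le-\frac{u^2}4+\frac{u\delta}4+\frac{(u+\delta+s)^2}{32}
\le\frac{-32u^2+88us+25s^2}{288}\le-\frac{u^2-10s^2}{16}.
\]
The last step is equivalent to $14u^2-88us+155s^2\ge0$, which holds because $88^2<4\cdot14\cdot155$. Finally, \eqref{eq:key}, $m_S\ge4$ and $b_S\le b$ give $10s^2\le\eps b/1000$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
\textbf{Step 1: number of rounds.} Since $b\ge T$, computing $b$ gradients per client takes $\lceil b/T\rceil\le2b/T$ rounds. A test and the local phase that may follow it do this at most three times. The test sizes in one attempt sum to at most $Q$. Attempt $a$ therefore takes at most $6Q/T=2^{-a}R$ rounds, and the total is at most $R$. The algorithm terminates because eventually $Q<4b_0$.

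In Steps 2--4 we fix an attempt with $Q\ge4b_0$ and condition on its being reached. Let $b_{\max}\in(Q/8,Q/4]$ be the largest power of two not exceeding $Q/4$. A \emph{pass} is a maximal sequence of tests of sizes $b_0,2b_0,\dots$ with no local phase in between. Its \emph{cost} is the sum of these sizes, which is less than twice the last one. A test is \emph{good} if its variable $Z$ is at most $1$, and \emph{bad} otherwise. A pass that ends with a flag is \emph{clean} if its last test is good and so is the preceding test of that pass, if there is one.

\textbf{Step 2: clean passes find large gradients.} Suppose that a clean pass flags $S$ at size $b$. We claim that $b_S=b$. Otherwise $b_S\le b/2$, so $S$ was examined and not flagged at size $b/2$, at the same point $\theta$. Put $w=\sqrt{b_S/b}$. Applying Lemma~\ref{lem:test} to both tests, the estimate at size $b$ satisfies
\[
\sqrt{\hat x_S/(\eps b_S)}\le(8-6\sqrt2\,w)+\sqrt2\,w+w\le8-6w,
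\]
because $5\sqrt2-1>6$. This contradicts \eqref{eq:flag}. Hence $b_S=b$, and \eqref{eq:flag} reads $\sqrt{\hat x_S}>2\sqrt{\eps b}$. Lemma~\ref{lem:test} then gives $x_S(\theta)\ge\eps b$.

\textbf{Step 3: the attempt returns with probability at least $3/4$.} Let $U$ be the sum of the last test sizes of all clean passes, and let $\theta_{\rm end}$ be the model when the attempt ends. The number of local phases is bounded, and their sizes sum to at most $Q$. Whether a pass is clean is determined before its local phase. Summing Lemma~\ref{lem:descent} over the phases and using Step 2, we obtain
\begin{equation}\label{eq:energy}
\E[f(\theta_{\rm end})-f_*]+\frac\eps{16}\,\E U\le\Delta+\frac{\eps Q}{16000}=\frac{17}{16}\Delta .
\end{equation}
In particular $\E U\le17\Delta/\eps=0.017\,Q$.

Let $W$ be the total size of the bad tests. The size of each test is fixed before its samples are drawn, and the test is bad with conditional probability at most $1/50$. Thus $\E W\le Q/50$. A flagged pass that is not clean contains a bad test of at least half its last size. All such passes together therefore cost at most $4W$.

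Suppose that the attempt ends without returning. Its unfinished pass, including the test that no longer fits, costs less than $2b_{\max}\le Q/2$. The flagged passes then cost more than $Q/2$, so $2U+4W>Q/2$. By Markov's inequality this has probability at most $2(0.034+0.08)<1/4$.

\textbf{Step 4: quality of a returned model.} A model is returned after a test of size $b_{\max}$ flags no set. There are at most $8$ tests of this size, so the sum $Z_*$ of their variables satisfies $\E Z_*\le8/50$. If $b_S\le b_{\max}$, then \eqref{eq:flag} and Lemma~\ref{lem:test} give
\[
x_S(\hat\theta)\le\Big(8+\sqrt{(1+Z_*)/2}\Big)^2\eps b_S\le(129+Z_*)\,\eps b_S .
\]
If $b_S>b_{\max}$, then $\eps b_S>\eps Q/4=250\Delta$, and we use \eqref{eq:trivial} and \eqref{eq:energy} instead. Together,
\begin{equation}\label{eq:attempt}
\E\Big[\mathbf 1\{\text{the attempt returns}\}\max_S\frac{x_S(\hat\theta)}{\eps b_S}\Big]\le129+\frac8{50}+\frac{2\cdot17}{16\cdot250}\le130 .
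\end{equation}
An attempt with $Q<4b_0$ always returns. It also satisfies \eqref{eq:attempt}, since $x_S(\theta_0)\le2\Delta$ and $\eps b_S>250\Delta$.

\textbf{Step 5: summing over attempts.} In attempt $a$ we have $\eps=6000\cdot2^a\Delta/(TR)$. By \eqref{eq:bS} and $m_S\le4\lambda_S$,
\[
\eps b_S\le2\eps(T+m_S)+2\sqrt{4000\,\eps\,m_Sv_S/n}\le C\,2^a\mathcal E_S .
\]
By Step 3, attempt $a$ is reached with probability at most $4^{1-a}$. Therefore
\[
\E\max_S\frac{x_S(\hat\theta)}{\mathcal E_S}\le130\,C\sum_{a\ge1}4^{1-a}2^a=520\,C.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $Y$ be the maximum in Theorem~\ref{th:main}. For $|S|=k$ we have $v_S=k\sigma^2/L$ and $\lambda_S=\log(eh/k)$, which gives \eqref{eq:topk}.

The sequence $u_j=\sqrt{\log(eh/j)/j}$ decreases, so $\sum_{j\le k}u_j\ge\sqrt{k\log(eh/k)}$. If $T\ge\log(eh)$, then \eqref{eq:topk} shows that $(\|\nabla_\ell f(\hat\theta)\|^2)_\ell$ is weakly majorized by the vector
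\[
Y\Big(\frac{2L\Delta}R\,e_1+\sigma\sqrt{\frac{L\Delta}N}\;u\Big).
\]
For $q\ge2$, the $\ell_{q/2}$ norm of nonnegative vectors is monotone under weak majorization. It remains to show $\|u\|_{q/2}\le C_q\kappa_q$. For $q<4$,
\[
\sum_ju_j^{q/2}\le h^{1-q/4}\int_0^1\Big(\frac{\log(e/t)}t\Big)^{q/4}dt,
\]
and the integral is finite. For $q\ge4$, use $u_j\le\sqrt{\log(eh)/j}$. The sum $\sum_{j\le h}j^{-q/4}$ is at most $\log(eh)$ when $q=4$, and it is bounded independently of $h$ when $q>4$.
\end{proof}

\section{Proofs of the Lower Bounds}

By rescaling we may take $L=1$, and by translation $\theta_0=0$.

\subsection{The Hard Function}

Fix two smooth, bounded, nonnegative and nondecreasing functions $\psi,\omega$ on $\R$, with bounded first and second derivatives. We require $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, and $\omega'=1$ on $[-1,1]$.

For a vector $u$ of any dimension, let $\Pi u$ be its projection on the cube $\{\|u\|_\infty\le\frac14\}$, and let $r(u)=\|u-\Pi u\|$. For $B\ge1$, define
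\[
\zeta_j(u)=u_j\Big(1-\psi\Big(\frac{r(u)^2}{2B^2}\Big)\Big),\qquad\text{so that}\qquad
\nabla\zeta_j(u)=(1-\psi)\,e_j-\frac{u_j\,\psi'}{B^2}\,(u-\Pi u).
\]
Both vanish unless $r(u)^2<2B^2$, in which case $|u_j|\le2B$. The map $u\mapsto u-\Pi u$ is $1$-Lipschitz. This gives the following facts, with $C$ independent of $B$ and of the dimension.
\begin{enumerate}
\item[(a)] $\nabla\zeta_j$ is bounded by $C$ and is $C$-Lipschitz. For $j'\ne j$, $|\partial_{j'}\zeta_j(u)|\le C|u_{j'}|/B$.
\item[(b)] If $r(u)\le B$, then $\zeta_j(u)=u_j$ and $\nabla\zeta_j(u)=e_j$.
\item[(c)] For each $u$, at most $32B^2$ indices $j$ have $\zeta_j(u)>\frac12$. Indeed, each of them contributes more than $\frac1{16}$ to $r(u)^2<2B^2$.
\end{enumerate}

The function has $K$ stages. Its variable is $x=(u_t,u_t')_{t\le K}$, where $u_t\in\R^H$, $u_t'\in\R^D$ and $D=\lceil256B^2K(N+1)\rceil$. Draw indices $j_t\in[H]$ and \emph{keys} $j_t'\in[D]$ independently and uniformly. Put $y_t=\zeta_{j_t}(u_t)$, $z_t=\zeta_{j_t'}(u_t')$ and $z_0=1$, and define
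\[
\Phi_t=-\psi(z_{t-1})\,\omega(y_t),\qquad
\Psi_t=-\psi(z_{t-1})\,\psi(y_t)\,\omega(z_t),\qquad
F(x)=\frac{\|x\|^2}4+\sum_{t=1}^K(\Phi_t+\Psi_t).
\]
Stage $t$ has zero gradient when $z_{t-1}\le\frac12$, and $\nabla\Psi_t=0$ when $y_t\le\frac12$.

\begin{lem}\label{lem:hard}
There are universal constants $B$ and $C_0$ with the following properties. We have $F(0)-\inf F\le C_0K$. The function $F$ is $C_0$-smooth, even if its stages are multiplied by weights in $[0,3]$. If $z_K<1$, then $\|\nabla F(x)\|_\infty\ge1/16$.
\end{lem}

\begin{proof}
Each stage is bounded and, by (a), has a bounded and Lipschitz gradient. Each block $u_t$ or $u_t'$ enters at most two stages. This proves the first two claims.

For the last one, take the first of $y_1,z_1,y_2,z_2,\dots$ that is below $1$, and write it as $\zeta_j(u)$. Let $\mu$ be the partial derivative of $\sum_t(\Phi_t+\Psi_t)$ with respect to this quantity. Every term is nonincreasing in it, and all earlier quantities are at least $1$. Hence $-C\le\mu\le-\omega'(\zeta_j(u))$. The gradient of $F$ in the block $u$ is $\mu\nabla\zeta_j(u)+u/2$. Take $B=4C^2$, with $C\ge1$, and distinguish three cases.

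If $|u_{j'}|>\frac14$ for some $j'\ne j$, then by (a) coordinate $j'$ of the gradient has size at least $|u_{j'}|(\frac12-C^2/B)\ge\frac1{16}$. If $|u_j|>B$, then coordinate $j$ has size at least $B/2-C^2\ge1$. Otherwise $r(u)\le B$. By (b) we then have $u_j<1$, and coordinate $j$ is at most $-\omega'(u_j)+u_j/2\le-\frac12$.
\end{proof}

Given a gap $d>0$, we use the scaled function $f(\theta)=\gamma^2F(\theta/\gamma)/C_0$ with $\gamma^2=d/K$, and we scale client losses and oracles accordingly. This function is $1$-smooth, has gap at most $d$, and satisfies
\begin{equation}\label{eq:large}
\|\nabla f(\theta)\|_\infty^2\ge c\,d/K\qquad\text{whenever }z_K<1 .
\end{equation}

\subsection{The Cost of Noise and of Communication}

\begin{lem}\label{lem:noise}
Let $H\ge1$ and $K=\big\lceil\sqrt{C_1dN/(\sigma^2\log(eH))}\big\rceil$, for a suitable universal $C_1$. Suppose that, for each $t$, the $H$ coordinates of $u_t$ lie in distinct layers. There is an oracle for $f$ with variance at most $\sigma^2$ per layer such that any algorithm making $N$ sequential queries has, with probability at least $3/4$,
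\[
\|\nabla f(\hat\theta)\|_\infty^2\ge c\min\big\{d,\ \sigma\sqrt{d\log(eH)/N}\big\}.
\]
\end{lem}

\begin{proof}
\textbf{The oracle.} Set $c_0=(128B)^{-2}$, $\rho=c_0K\log(eH)/(2N)$ and $\pi=\min\{1,\rho\}$. We can write $\nabla\Phi_t=\mu_0\nabla z_{t-1}+\mu$, where
\[
\mu_0=-\psi'(z_{t-1})\,\omega(y_t),\qquad \mu=-\psi(z_{t-1})\,\omega'(y_t)\nabla y_t .
\]
The vector $\mu$ is supported on the block $u_t$, and $\|(\mu_0,\mu)\|\le C_2$ for a universal $C_2$.

At a query $x$, let $t=1+\max\{s\ge0:z_s>\frac12\}$. If $t=K+1$, the oracle returns $\nabla F(x)$. Otherwise it draws $\beta\sim\mathrm{Bernoulli}(\pi)$ and $(\xi_0,\xi)\sim\mathcal N(0,C_2^2\rho^{-1}I_{1+H})$, with $\xi$ placed on the block $u_t$, and returns
\begin{equation}\label{eq:oracle}
\frac x2+\sum_{s<t}\nabla(\Phi_s+\Psi_s)+(\mu_0+\xi_0)\nabla z_{t-1}+(\mu+\xi)+\frac\beta\pi\nabla\Psi_t .
\end{equation}
The stages after $t$ have zero gradient, so the oracle is unbiased. Each layer contains at most one coordinate of $\xi$, and $1/\pi-1\le1/\rho$. The variance in each layer is thus at most $C/\rho$. After scaling it is at most $C_1dN/(K^2\log(eH))\le\sigma^2$, which defines $C_1$.

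\textbf{An idealized run.} Keep a counter $\tau$, initially $1$, and answer each query as above but with $t=1+\max\{s<\tau:z_s>\frac12\}$. Call the query a \emph{hit} if $\tau\le K$, $\beta=1$ and $y_\tau>\frac12$. After answering a hit, increase $\tau$ by one.

While $\tau<s$, this run does not depend on $j_s$ or $j_s'$. While $\tau=s$, the term $\beta\nabla\Psi_s/\pi$ is zero except at the hit. Hence $j_s'$ has no influence before the answer to the $s$-th hit. By (c), for each of the $N$ queries and for the output, the event $\{\tau\le s,\ z_s>\frac12\}$ has probability at most $32B^2/D$. By the choice of $D$, with probability at least $7/8$ none of these events occurs for any $s$. In that case the true and idealized runs coincide, and the output has $z_K\le\frac12$ unless there were $K$ hits.

\textbf{Each hit takes many queries.} Let $M=\lfloor2N/K\rfloor$. Condition on the seed, on the indices and keys of the stages before $s$, and on the idealized run up to the moment when $\tau$ becomes $s$. The index $j_s$ is still uniform. Consider the next $M$ queries, or all remaining ones if there are fewer, and delete the term $\beta\nabla\Psi_s/\pi$ from the answers while keeping $\tau=s$. This does not change the queries up to and including the next hit.

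Each answer is now a known function of $\beta$ and of a Gaussian vector with covariance $C_2^2\rho^{-1}I$. The mean of this vector is $(\mu_0,\mu)$ if $t=s$, and we take it to be zero if $t<s$. Let $P_j$ be the law of these observations when $j_s=j$, and let $P_0$ be their law when all the means are zero. Each mean has norm at most $C_2$. Applying the Gaussian likelihood ratio formula one query at a time gives
\[
\E_{P_0}\big[(dP_j/dP_0)^2\big]\le e^{M\rho}.
\]
Let $A_j$ be the event that one of these queries has $\beta=1$ and $\zeta_j(u_s)>\frac12$. By (c), $\sum_jP_0(A_j)\le32B^2M\pi$. By the Cauchy--Schwarz and Jensen inequalities, the probability of a hit within $M$ queries is
\[
\frac1H\sum_jP_j(A_j)\le\Big(\frac{32B^2M\rho\,e^{M\rho}}H\Big)^{1/2}\le(64B^2c_0)^{1/2}=\frac1{16}.
\]
Here we used $M\rho\le c_0\log(eH)$, $c_0\le\frac12$ and $\log(eH)\sqrt{eH}\le2H$.

\textbf{Conclusion.} The expected number of stages completed within $M$ queries is at most $K/16$. Every other completed stage takes more than $2N/K$ queries. So $K$ hits in $N$ queries require more than $K/2$ stages of the first kind, which has probability at most $1/8$. With probability at least $3/4$ the true output therefore has $z_K\le\frac12$, and \eqref{eq:large} gives the claim.
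\end{proof}

\begin{lem}\label{lem:comm}
Let $n\ge2$, $H=1$ and $K=R+1$. There are $1$-smooth client losses with mean $f$ such that, even with exact gradients, any $R$-round algorithm has $\|\nabla f(\hat\theta)\|_\infty^2\ge cd/R$ with probability at least $7/8$.
\end{lem}

\begin{proof}
Let $n_i$ be the number of clients whose index has the parity of $i$. Client $i$ receives the scaled version of
\[
F_i(x)=\frac{\|x\|^2}4+\frac n{n_i}\sum_{t\equiv i\ (\mathrm{mod}\ 2)}(\Phi_t+\Psi_t).
\]
These functions average to $F$, and $n/n_i\le3$, so Lemma~\ref{lem:hard} gives smoothness.

In round $r$, let $s\in\{r-1,r\}$ have the parity of $i$. In an idealized run, the oracle of client $i$ omits all stages after $s$. By induction, the queries and answers of this client in round $r$ depend only on the keys $j_1',\dots,j_s'$. The output depends only on $j_1',\dots,j_R'$.

An omitted stage of $F_i$ has $t\ge s+2$. It has zero gradient unless $z_{t-1}>\frac12$, and the query is independent of the key $j'_{t-1}$. By (c) and the choice of $D$, with probability at least $7/8$ the two runs coincide and the output has $z_K\le\frac12$. Now apply \eqref{eq:large}.
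\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Form $k$ disjoint groups of $g=\lfloor h/k\rfloor$ layers. In each group, place an independent copy of the problem of Lemma~\ref{lem:noise} with $d=\Delta/k$. If the layers are wide, take $H=g$, put one coordinate of each $u_t$ in each layer, and put all the $u_t'$ in one layer. Width $K(1+D)$ suffices for this. If instead $g$ is large, take $H=\lceil\sqrt g\rceil$ and give each of the $K(H+D)$ variables its own layer. Since $K$ and $D$ are bounded by polynomials in $N$ and $\Delta/\sigma^2$, the size condition makes the copies fit. In both cases $\log(eH)\ge\frac14\log(eh/k)$.

Give every client the sum of the $k$ copies, with independent oracles for the copies. Assumptions~\ref{as:smooth} and~\ref{as:var} hold. A federated algorithm makes at most $N$ queries, which can be ordered sequentially. From the viewpoint of one copy, the other copies are part of the random seed. So each copy satisfies the conclusion of Lemma~\ref{lem:noise} with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least $k/2$ copies, and then
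\[
X_k(\hat\theta)\ge c\min\big\{\Delta,\ \sigma\sqrt{k\log(eh/k)\Delta/N}\big\}.
\]
Lemma~\ref{lem:comm} with $d=\Delta$ gives a second problem, of dimension polynomial in $N$, on which $X_k\ge X_1\ge c\Delta/R$. We use whichever problem has the larger bound. Averaging over the hidden indices yields a fixed problem with the same guarantee.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:lamb}]
The example uses the same cancellation as \citet{takezawa}. Let $n=2$, $p=h=1$ and $\bar\theta_0=0$, and use exact gradients of
\[
f_1(\theta)=\sin\theta+2\theta,\qquad f_2(\theta)=\sin\theta-2\theta .
\]
Both losses are $1$-smooth, their derivatives are bounded by $3$, and $|f_i'-f'|=2$. Their mean $f=\sin$ is bounded below.

Since $f_1'\ge1$ and $f_2'\le-1$, the local momentum is positive on client $1$ and negative on client $2$ at every step. After normalization, each local step equals $-\alpha$ on client $1$ and $+\alpha$ on client $2$. Hence $\bar\theta_r=0$ and $f'(\bar\theta_r)=1$ for all $r$.

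The second moment $\hat v_r$ starts at $\epsilon$ and stays at most $\max\{\epsilon,9\}$. The left side of their Theorem 4.5 is therefore at least $1/\max\{\sqrt\epsilon,3\}$. Its right side tends to zero for $\alpha=R^{-1/2}$ as $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We use one coordinate per layer and identical clients. Relabel the layers so that $\eta=\eta_1$ is the smallest rate.

First take $f(\theta)=\frac\nu2(\theta^1-\sqrt{2\Delta/\nu})^2$ with $\nu=\min\{1,1/(2\eta R)\}$ and no noise. For $r<R$ we have $(1-\eta\nu)^r\ge\frac12$, so $X_1(\theta_r)\ge\nu\Delta/2$. This proves the claim if $\eta\le1/(2R)$. Otherwise it gives the lower bound $\Delta/(4\eta R)$.

For $\eta>1/(2R)$, also consider $f(\theta)=\frac12\langle w,\theta\rangle^2$, where $w_1=1/\sqrt2$ and $w_\ell=\eta/(\eta_\ell\sqrt{2(h-1)})$ for $\ell\ge2$. Then $\|w\|\le1$. At each query, add one common $\mathcal N(0,\sigma^2)$ variable to all layers $\ell\ge2$. The quantity $z_r=\langle w,\theta_r\rangle$ satisfies $z_0=0$ and
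\[
z_{r+1}=(1-\mu)z_r-\eta\sqrt{(h-1)/2}\;\xi_r,\qquad \mu=\sum_\ell\eta_\ell w_\ell^2\le\eta,\qquad \E\xi_r^2=\frac{\sigma^2}{nT},
\]
with independent centered $\xi_r$. We have $(1-\mu)^{2j}\ge\frac14$ for all integers $0\le j\le1/(2\eta)$. Hence, for $r<R$,
\[
\E z_r^2\ge\frac{(h-1)\eta^2\sigma^2}{8nT}\min\Big\{r,\frac1{2\eta}\Big\}\ge\frac{(h-1)\eta\sigma^2}{16nT}\cdot\frac rR .
\]
Since $X_1(\theta_r)\ge z_r^2/2$, the average over $r$ is at least $(h-1)\eta\sigma^2/(128nT)$. The larger of the two lower bounds is at least their geometric mean, which is at least $c\,\sigma\sqrt{h\Delta/N}$.
\end{proof}

\end{document}
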